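# Optimal convergence rates of perturbed predictor corrector algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider predictor corrector algorithms for monotone linear complementarity problems having a strictly complementary solution. The iterates stay in a fixed two-sided neighborhood of the central path, and the linearized complementarity equation is solved with worst-case errors. These are bounded in an $\ell_p$ norm, $p\ge2$, by $\epsilon_a$ in the predictor and by $\epsilon_c\le1/4$ in the corrector. We determine, up to constant factors, the best asymptotic rate and the best average rate that a choice of steplengths can guarantee. In the maximum norm, a rate independent of the dimension $n$ is attainable if and only if $\epsilon_a=O(n^{-1/2})$ and $\epsilon_a\epsilon_c^2=O(n^{-3/2})$.

This disproves a rate estimate in a 1995 report of Bonnans, Pola and Rébaï, according to which $\epsilon_c=1/4$ and $\epsilon_a$ of order $1/n$ suffice. With $\epsilon_c=1/4$ and $\epsilon_a=1/n$, their large neighborhood algorithm needs, in the worst case and in the long run, of order $n^{1/4}$ iterations to halve the duality gap. Delaying the centering steps reduces this to order $\log n$, and no steplength rule does better.

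**Key-words:** Linear programming, monotone complementarity, inexact Newton directions, predictor corrector algorithm, rate of convergence, lower bounds.

## 1. Introduction.

With exact Newton directions, the predictor corrector algorithm of Mizuno, Todd and Ye [12] converges quadratically on monotone linear complementarity problems that have a strictly complementary solution [14]. When the directions have a fixed limited accuracy, only linear convergence can be expected. One would then like to know what rate a given accuracy buys, and how to share the accuracy between the two steps.

Bonnans, Pola and Rébaï [5] gave sufficient conditions, with separate tolerances $\epsilon_a$ and $\epsilon_c$ for the predictor and the corrector. For large neighborhoods and errors in the maximum norm, their Theorem 2.2(iii) asserts that any prescribed rate is reached with $\epsilon_c=1/4$ and $\epsilon_a$ of order $1/n$.

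We give matching upper and lower bounds in their model. The lower bounds hold for every way of choosing steplengths along the two Newton directions, on a linear program with a single equality constraint. They show that the small neighborhood rate of [5] has the optimal order. They also show that its large neighborhood rate is false: with $\epsilon_c=1/4$, the correct threshold for $\epsilon_a$ is $n^{-3/2}$. Above this threshold, the best rate that can be guaranteed at every late iteration may be polynomially slower than the best average rate. The latter is attained by postponing the centering steps.

The mechanism is a cycle. Small predictor errors, spread over many components, add up to move one variable and lower its complementarity product. Corrector errors move the variable back while restoring little of the product, so that the loss can be inflicted again.

The classical local theory of inexact Newton methods [6] requires a nonsingular Jacobian at the solution, which we do not assume. For inexact interior point methods, local results are given in [2, 3], and conditions preserving polynomial complexity in [7, 9]. All of these are sufficient conditions, and we know of no earlier matching necessary conditions in terms of the two tolerances and the dimension. The lower bounds of [1, 8, 13] rest on the shape of the central path, whereas the path of our example is straight. As in [8], we use many copies of the same inequality.

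Section 2 states the results. Section 3 proves the upper bounds and then the lower bounds.

**Conventions** Products, quotients, roots and logarithms of vectors are taken componentwise, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. The letters $C,c$ stand for positive constants that depend only on the neighborhood parameter $\nu$ and may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$. In Section 3, the constants in $O(\cdot)$ and the meaning of "small enough $\mu$" may also depend on the problem, the starting point and the tolerances. Statement numbers of [5] refer to the 1995 report; we have not examined the later journal version.

## 2. Main results.

Given $Q,R\in\mathbb R^{n\times n}$ and $h\in\mathbb R^n$, we consider the problem

$$xs=0,\qquad Qx+Rs=h,\qquad x,s\ge0. \tag{LCP}$$

We assume that it is monotone, meaning that $u^Tv\ge0$ on $\mathcal K:=\{(u,v);\ Qu+Rv=0\}$, and that it has a solution with $x^*+s^*>0$.

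The starting point satisfies $x^0,s^0>0$ and $x^0s^0=\mu_0\mathbf 1$. It may be infeasible, and we put $g:=(h-Qx^0-Rs^0)/\mu_0$. Write $w:=xs/\mu$. For $\nu\in(0,1/2]$, the large neighborhood is

$$\mathcal N_\nu:=\{(x,s,\mu);\ x,s>0,\ 0<\mu\le\mu_0,\ Qx+Rs=h-\mu g,\ \nu\mathbf 1\le w\le\nu^{-1}\mathbf 1\}.$$

As in [5], a direction with error $\eta$ solves

$$su+xv=-xs+\gamma\mu\mathbf 1+\mu\eta,\qquad Qu+Rv=(1-\gamma)\mu g. \tag{1}$$

By monotonicity the solution exists and is unique. A step of length $\theta$ leads to

$$x^+=x+\theta u,\qquad s^+=s+\theta v,\qquad \mu^+=(1-\theta+\theta\gamma)\mu .$$

Fix $n\ge6$, $p\in[2,\infty]$, $\epsilon_c\in[0,1/4]$ and $\epsilon_a>0$. A *centering* (corrector) step has $\gamma=1$ and $\|\eta\|_p\le\epsilon_c$. An *affine-scaling* (predictor) step has $\gamma=0$ and $\|\eta\|_p\le\epsilon_a$. Within these bounds the errors are arbitrary, and may depend on the past of the run.

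An *admissible algorithm* takes at each iteration a centering step of length $\theta^c\in[0,1]$, then an affine-scaling step of length $\theta^a\in[0,1)$, and keeps both resulting points in $\mathcal N_\nu$. It may choose each length after seeing the direction, with full knowledge of the problem and of the past. Since zero lengths are allowed, the two kinds of steps can be interleaved in any order.

The *asymptotic rate* and the *average rate* of a run are

$$\beta^{\rm as}:=\limsup_k\frac{\mu_{k+1}}{\mu_k},\qquad \beta^{\rm av}:=\limsup_k\Big(\frac{\mu_k}{\mu_0}\Big)^{1/k}\le\beta^{\rm as}.$$

We measure rates and steplengths through the increasing functions

$$T(\beta):=\frac{\sqrt\beta}{1-\beta},\qquad \psi(\theta):=\frac{\theta^2}{1-\theta}=T(1-\theta)^{-2}.$$

For $\beta\ge1/2$, $T(\beta)$ is, up to a constant factor, the number of iterations needed to halve $\mu$ at rate $\beta$. The tolerances will enter only through

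$$a:=n^{1/2-1/p}\epsilon_a,\qquad r:=\max\{1,\ 4n^{1/2-1/p}\epsilon_c\}. \tag{2}$$

All the lower bounds use one problem. Let $m$ be the largest even integer not exceeding $n-2$. Let $d\in\mathbb R^n$ have $d_1=1$ and $d_2=-1$, then $m/2$ components equal to $m^{-1/2}$, then $m/2$ equal to $-m^{-1/2}$, and a last zero component if $n$ is odd. The linear program $\min\{\mathbf 1^Ts;\ d^Ts=0,\ s\ge0\}$ has the optimality system

$$xs=0,\qquad x\in\mathbf 1+\mathbb Rd,\qquad d^Ts=0,\qquad x,s\ge0. \tag{$P_n$}$$

This is a monotone (LCP), and $(\mathbf 1,0)$ is a strictly complementary solution. We start it from the feasible point $x^0=s^0=\mathbf 1$, with $\mu_0=1$.

The upper bounds use a neighborhood of intermediate size:

$$\|z\|_*:=\max\{\|z\|_\infty,\ \|z\|/r\},\qquad \mathcal M:=\{(x,s,\mu)\in\mathcal N_{1/2};\ \|w-\mathbf 1\|_*\le1/2\}\subset\mathcal N_\nu .$$

A mixed norm of this kind is used for a different purpose in [10]. Below, $\tau>0$ is a sufficiently small absolute constant.

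**Algorithm MPC** (intermediate neighborhood)

Define $\bar\theta$ by $\psi(\bar\theta)=\tau^2/(r^2(a+a^2))$. At each iteration take $\theta^c=1/(4r^2)$, and then the largest $\theta^a\le\bar\theta$ for which the new point is in $\mathcal M$.

**THEOREM 2.1.** *(Asymptotic rate)*

*(i) Algorithm MPC is admissible, and each of its runs satisfies $T(\beta^{\rm as})\le C\,(ar+r\sqrt a)$.*

*(ii) For every admissible algorithm there are errors for which its run on $(P_n)$ satisfies $T(\beta^{\rm as})\ge c\,(ar+r\sqrt a)$.*

A better average rate is obtained by grouping steps of the same kind. Set

$$B:=ar+\log(1+r\sqrt a),\qquad J:=\lceil 8r^2\rceil .$$

**Algorithm DPC** (delayed centering)

Unless $a<1<r\sqrt a$, run MPC. Otherwise alternate between two blocks:

- $J$ iterations with $\theta^c=1/(4r^2)$ and $\theta^a=0$;
- $J$ iterations with $\theta^c=0$ and the largest $\theta^a\le\tau/B$ for which the new point is in $\mathcal M$.

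**THEOREM 2.2.** *(Average rate)*

*(i) Algorithm DPC is admissible, and each of its runs satisfies $T(\beta^{\rm av})\le C\,(ar+\log(1+r\sqrt a))$.*

*(ii) For every admissible algorithm there are errors for which its run on $(P_n)$ satisfies $T(\beta^{\rm av})\ge c\,(ar+\log(1+r\sqrt a))$.*

For $p=2$ we have $r=1$, and both optimal values of $T$ are of order $\epsilon_a+\sqrt{\epsilon_a}$. For a small neighborhood of fixed radius, this is the order given by [5, Theorem 2.1(iii)], which therefore cannot be improved.

In either sense, a rate bounded away from $1$ is attainable exactly when $ar^2$ is bounded. For $p=\infty$ this means

$$\epsilon_a=O(n^{-1/2})\quad\text{and}\quad\epsilon_a\epsilon_c^2=O(n^{-3/2}).$$

Thus, once $\epsilon_c$ exceeds $n^{-1/2}$, each digit of accuracy saved in the corrector costs two digits in the predictor. For $p=\infty$, $\epsilon_c=1/4$ and $\epsilon_a=n^{-\alpha}$ with $\alpha$ fixed, the optimal orders are as follows.

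| | $0\le\alpha\le\frac12$ | $\frac12<\alpha<1$ | $1\le\alpha<\frac32$ | $\alpha=\frac32$ |
|---|---|---|---|---|
| $T(\beta^{\rm as})$ | $n^{1-\alpha}$ | $n^{3/4-\alpha/2}$ | $n^{3/4-\alpha/2}$ | $1$ |
| $T(\beta^{\rm av})$ | $n^{1-\alpha}$ | $n^{1-\alpha}$ | $\log n$ | $1$ |

Our last result concerns Algorithm LPC of [5]. It takes

$$\theta^c=\min\Big\{1,\ \frac{\mu\,(1/2-\|\eta\|_\infty)}{2\|uv\|_\infty}\Big\}, \tag{3}$$

and follows the affine-scaling direction for as long as it remains in $\mathcal N_\nu$. A run that reaches a solution in this way is given the rate $0$.

**THEOREM 2.3.** *Let $p=\infty$ and $\epsilon_c=1/4$.*

*(i) The supremum of $T(\beta^{\rm as})$ over the runs of LPC is $\asymp n\epsilon_a+n^{3/4}\sqrt{\epsilon_a}$.*

*(ii) If $\epsilon_a\le1/n$, the same is true of $T(\beta^{\rm av})$.*

In [5, Theorem 2.2(iii)] it is claimed that $\beta^{\rm as}\le\beta$ when $\epsilon_a\le\nu^4\beta/(40\sqrt2(1-\beta)n)$. At that tolerance, with $\beta$ and $\nu$ fixed, part (i) gives runs with $1-\beta^{\rm as}=O(n^{-1/4})$. The claim therefore fails for all sufficiently large $n$. We locate the faulty step in Section 3.4.1. The complexity bounds of [5] do not depend on it.

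## 3. Proof of main results.

### 3.1. Preliminary results.

We have $\|z\|_*\le\|z\|\le r\|z\|_*$. Since $r\le n^{1/2-1/p}$, Hölder's inequality gives

$$\|\eta\|_*\le1/4\ \text{ (centering)},\qquad \|\eta\|\le a,\quad\|\eta\|_*\le a/r\ \text{ (affine-scaling)}. \tag{4}$$

Write $q:=u/x$ and $y:=s/\mu$, so that $w=xy$. By (1), a centering step satisfies

$$w^+-\mathbf 1=(1-\theta)(w-\mathbf 1)+\theta\eta+\theta^2uv/\mu, \tag{5}$$

and an affine-scaling step satisfies

$$x^+=x(\mathbf 1+\theta q),\qquad y^+=y\Big(\mathbf 1+\frac\theta{1-\theta}\Big(\frac\eta w-q\Big)\Big), \tag{6}$$

$$w^+=w+\frac\theta{1-\theta}\,\eta+\psi(\theta)\,q\,(\eta-w-wq). \tag{7}$$

**LEMMA 3.1.** *Let $(x,s,\mu)\in\mathcal N_\nu$, $(u,v)\in\mathcal K$ and $su+xv=\mu f$. Then $\|u/x\|\le\|f\|/\nu$ and $\|uv\|/\mu\le\|f\|^2/(\nu\sqrt8)$.*

*Proof.* The vectors $\bar u=\sqrt w\,u/x$ and $\bar v=\sqrt w\,v/s$ have sum $f/\sqrt w$ and product $uv/\mu$. As $\bar u^T\bar v\ge0$, we have $\|\bar u\|\le\|\bar u+\bar v\|$. Under the same condition, Mizuno's inequality [11, Lemma 1] states that $\|\bar u\bar v\|\le\|\bar u+\bar v\|^2/\sqrt8$. Both claims follow from $w\ge\nu\mathbf 1$. □

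Let $\theta_k$ be the affine-scaling steplength of iteration $k$, and put $\Psi_K:=\frac1K\sum_{k<K}\psi(\theta_k)$.

**LEMMA 3.2.** *Every run satisfies $T(\beta^{\rm av})^{-2}\le\limsup_K\Psi_K$.*

*Proof.* The function $z\mapsto\psi(1-e^{-z})=2\cosh z-2$ is convex. Jensen's inequality at the points $z_k=-\log(1-\theta_k)$ gives $T((\mu_K/\mu_0)^{1/K})^{-2}\le\Psi_K$. □

### 3.2. Asymptotic analysis.

Exchanging $x_i$ and $s_i$ affects neither monotonicity, nor $w$, nor the algorithms. As in [4, 5], we may therefore assume in the analysis that $x^*>0$ and $s^*=0$. Parts (i) and (ii) of the next lemma are variants of known estimates [5, Lemmas 3.4 and 3.5], proved here for completeness.

**LEMMA 3.3.** *The following estimates hold uniformly on $\mathcal N_\nu$.*

*(i) The vectors $x$, $y$, $1/x$ and $1/y$ are $O(1)$.*

*(ii) The affine-scaling direction satisfies $\|q\|\le\|\eta\|/\nu+O(\mu)$.*

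*(iii) Two points with $\mu'\le\mu$ satisfy $(x'-x)^T(y'-y)=O(\mu)$.*

*Proof.* (i) Let $\lambda=\mu/\mu_0$ and $\bar x=\lambda x^0+(1-\lambda)x^*$. Then

$$(x-\bar x,\ s-\lambda s^0)\in\mathcal K. \tag{8}$$

Monotonicity gives $\lambda x^Ts^0+s^T\bar x\le x^Ts+\lambda\bar x^Ts^0=O(\mu)$. Since $\bar x\ge\min(x^0,x^*)>0$, both $x$ and $y$ are bounded. The bounds on their inverses follow from $xy\ge\nu\mathbf 1$.

For the other parts we use two facts. First, any vector $u$ can be written as $u_0+O(\|Qu\|)$ with $Qu_0=0$. Second,

$$Qu_0=0,\quad(\hat u,\hat v)\in\mathcal K\quad\Longrightarrow\quad u_0^T\hat v=0, \tag{9}$$

because $(\hat u+tu_0)^T\hat v\ge0$ for all real $t$.

(ii) By linearity and Lemma 3.1, it suffices to show that $u=O(\mu)$ when $\eta=0$. In that case $s+v=-su/x$, and $(x+u-x^*,s+v)\in\mathcal K$. Also $Qu=\mu g-Rv=O(\mu(1+\|u\|))$.

Write $u=u_0+u_1$, with $Qu_0=0$ and $u_1=O(\mu(1+\|u\|))$. By (9), $u^T(yu/x)=u_1^T(yu/x)$, so (i) gives $\|u\|=O(\|u_1\|)$. Hence $u=O(\mu)$ for small $\mu$. On the part of $\mathcal N_\nu$ where $\mu$ is at least a given positive number, $u$ is bounded by compactness.

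(iii) We have $Q(x'-x)=(\mu-\mu')g-R(s'-s)=O(\mu)$. Thus $x'-x=u_0+O(\mu)$ with $Qu_0=0$. By (8) and (9), $u_0^Ty=u_0^Ts^0/\mu_0=u_0^Ty'$, and we conclude with (i). □

### 3.3. Upper bounds.

#### 3.3.1. Single steps.

**Centering step.**

**LEMMA 3.4.** *A centering step of length $\theta=1/(4r^2)$ from a point of $\mathcal M$ stays in $\mathcal M$, and*

$$\|w^+-\mathbf 1\|_*-0.35\le(1-\theta)\,(\|w-\mathbf 1\|_*-0.35).$$

*In particular $\|w^+-\mathbf 1\|_*\le1/2-1/(27r^2)$. After $J$ such steps, $\|w-\mathbf 1\|_*\le3/8$.*

*Proof.* By (4), $\|\mathbf 1-w+\eta\|\le3r/4$. Lemma 3.1 with $\nu=1/2$ gives $\|uv\|/\mu\le0.4\,r^2$. The last two terms of (5) therefore have $\|\cdot\|_*$-norms at most $0.25\,\theta$ and $0.1\,\theta$. This also holds for all shorter steps, so no product vanishes along the step, and $x^+,s^+>0$. The last claims follow from $0.15/4>1/27$ and $0.35+0.15e^{-2}<3/8$. □

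**Affine-scaling step.**

**LEMMA 3.5.** *Consider an affine-scaling step from a point of $\mathcal N_\nu$.*

*(i) If $\theta\le1/2$, then $\|w^+-w\|_*=O(\theta)$.*

*(ii) If $0<\tau\le1$, $\psi(\theta)\le\tau^2/(r^2(a+a^2))$ and $\mu$ is small enough, then $\|w^+-w\|_*\le C\tau/r^2$.*

*Proof.* Part (i) follows from (7) and Lemma 3.3(ii). For small $\mu$ we have $\|q\|\le2a/\nu$, whence $\|q(\eta-w-wq)\|\le C(a+a^2)$. Moreover $\theta/(1-\theta)=\theta+\psi(\theta)\le\sqrt{\psi(\theta)}+\psi(\theta)$. By (4) and (7),

$$\|w^+-w\|_*\le\big(\sqrt{\psi(\theta)}+\psi(\theta)\big)\frac ar+C\psi(\theta)(a+a^2)\le\frac{C\tau}{r^2}.\qquad\square$$

These bounds apply to all shorter steps as well. Whenever they keep the products positive, they therefore also keep $x$ and $s$ positive.

#### 3.3.2. A block of affine-scaling steps.

Adding up the bounds of Lemma 3.5 over many steps is wasteful. In the absence of centering, the terms linear in $q$ telescope.

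**LEMMA 3.6.** *Let $a<1<r\sqrt a$, and let $\tau$ be a small enough absolute constant. Start from a point of $\mathcal M$ with $\|w-\mathbf 1\|_*\le3/8$ and $\mu$ small enough. Then $J$ consecutive affine-scaling steps of length $\theta=\tau/B$ stay in $\mathcal M$.*

*Proof.* The constants $C$ in this proof are absolute. From $B\ge\max\{ar,\log2\}$ and $J\le9r^2$ we get

$$\theta\le2\tau,\qquad J\theta a\le9\tau r,\qquad J\theta^2a^2\le9\tau^2. \tag{10}$$

Consider one step from a point of $\mathcal M$. Here $\|\eta/w\|\le2a$, and $\|q\|\le3a$ by Lemma 3.3(ii). For small $\tau$, formula (6) shows that the new point is in $\mathcal N_{1/4}$ and that

$$\log\frac{x^+}x=\theta q+e_1,\qquad(1-\theta)\log\frac{y^+}y=\theta\Big(\frac\eta w-q\Big)+e_2,\qquad\|e_1\|,\|e_2\|\le C\theta^2a^2. \tag{11}$$

The terms $\theta q$ cancel in the increment of

$$I:=\log x+(1-\theta)\log y=(1-\theta)\log w+\theta\log x .$$

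Hence $\|I^+-I\|_*\le2\theta a/r+C\theta^2a^2$.

Now let $(x,y,w)$ describe the initial point and $(x',y',w')$ the point after $j\le J$ steps. Assume by induction that all earlier points are in $\mathcal M$. Summing over the steps, and using (10) and (11), we obtain

$$\|I'-I\|_*\le C\tau,\qquad\|\log(x'/x)\|\le Cr,\qquad\|w'-w\|\le CJ\theta a\le Car^2. \tag{12}$$

It remains to bound the components of $\pi:=x'/x$. Expanding the products gives

$$\sum_i\Big(w_i\pi_i+\frac{w_i'}{\pi_i}-2\sqrt{w_iw_i'}\Big)=\|\sqrt{w'}-\sqrt w\|^2-(x'-x)^T(y'-y).$$

Each term on the left is nonnegative, and $w_i,w_i'\in[1/4,4]$. By Lemma 3.3(iii), the right side is at most $\|w'-w\|^2+1$ for small $\mu$. Therefore $\pi_i$ and $1/\pi_i$ are at most $4\|w'-w\|^2+36$, and

$$\|\log\pi\|_\infty\le C\log(2+ar^2)\le CB .$$

With (12) this gives $\|\log\pi\|_*\le CB$. Consequently

$$(1-\theta)\|\log(w'/w)\|_*\le\|I'-I\|_*+\theta\|\log\pi\|_*\le C\tau .$$

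For small $\tau$ it follows that $\|w'-w\|_*\le1/8$, which completes the induction. □

#### 3.3.3. Proof of the upper bounds in Theorems 2.1, 2.2 and 2.3.

*Algorithm MPC.* By Lemma 3.4, each affine-scaling step starts with a margin $1/(27r^2)$ in $\mathcal M$. Lemma 3.5(i) bounds $\theta_k$ away from zero, so $\mu_k\to0$. Lemma 3.5(ii), with $\nu=1/2$ and $\tau$ small, then gives $\theta_k=\bar\theta$ for large $k$. Thus $T(\beta^{\rm as})=r\sqrt{a+a^2}/\tau$, which proves Theorem 2.1(i).

*Algorithm DPC.* If $a\ge1$ or $r\sqrt a\le1$, then $ar+r\sqrt a\le CB$ and the previous case applies. Otherwise each affine-scaling block starts with a margin $1/8$, by Lemma 3.4. Its first steplength is bounded away from zero, so again $\mu_k\to0$. By Lemma 3.6, every step of every late affine-scaling block has length $\tau/B$. Hence $\beta^{\rm av}\le(1-\tau/B)^{1/2}$ and $T(\beta^{\rm av})\le2B/\tau$, which proves Theorem 2.2(i).

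*Algorithm LPC.* Here $r=\sqrt n$ and $a=\sqrt n\,\epsilon_a$. We treat the centering step as in [5, Lemma 3.10]. Since $\|\mathbf 1-w+\eta\|_\infty\le1/\nu$, Lemma 3.1 and (3) give

$$\theta^c\ge\nu^3/(3n). \tag{13}$$

By (5) and (3), each $w_i^+$ lies in $[\nu,1/\nu]$, at a distance from the endpoints of at least

$$\theta^c(1/2-\|\eta\|_\infty)-(\theta^c)^2\|uv\|_\infty/\mu\ \ge\ \theta^c/8\ \ge\ c/r^2 .$$

The argument used for MPC, with a value of $\tau$ depending on $\nu$, gives $\psi(\theta_k)\ge c/(r^2(a+a^2))$ for large $k$. Therefore $T(\beta^{\rm av})\le T(\beta^{\rm as})\le C(n\epsilon_a+n^{3/4}\sqrt{\epsilon_a})$. □

### 3.4. Lower bounds.

From now on the problem is $(P_n)$, and an admissible algorithm is fixed.

#### 3.4.1. Directions produced by the errors.

Points and directions have the form $x=\mathbf 1+td$ and $u=\delta d$, with $|t|<1$. In particular $x_1+x_2=2$, $q_1=\delta/x_1$ and $q_2=-\delta/x_2$. As $m\ge4$, we have $x_i\ge1/2$ for $i\ge3$.

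Divide the first equation of (1) by $\mu x$ and take the scalar product with $d$. Since $d^Ts=d^Tv=0$, this gives

$$H\delta=\gamma G+\sum_i\frac{d_i\eta_i}{x_i}, \tag{14}$$

where

$$H:=\sum_i\frac{d_i^2w_i}{x_i^2},\qquad G:=\sum_i\frac{d_i}{x_i}=-\frac{2t}{1-t^2}-\frac t{1-t^2/m}.$$

**LEMMA 3.7.** *Consider a point of $\mathcal N_\nu$ with $x_1,x_2\ge\sigma>0$, and put $\chi:=\nu\sigma^2/144$. Errors within the tolerances and with $\eta_1=\eta_2=0$ can produce:*

*(i) in an affine-scaling step, any $\delta$ with $|\delta|\le2\chi a$;*

*(ii) in a centering step, if $r>1$, some $\delta$ with $t\delta\le0$ and $|\delta|\ge2\chi r$;*

*(iii) in a centering step, if $\chi r\ge1$, any $\delta$ with $|\delta|\le2\chi r$.*

*Proof.* We have $H\le(2/\sigma^2+4)/\nu\le1/(24\chi)$. Also $tG\le0$ and $|G|\le1/\sigma+4/3\le3/\sigma$.

For a tolerance $\epsilon$, take $\eta_i=e\,\mathrm{sign}(d_i)$ for $i\ge3$, where $|e|\le\epsilon n^{-1/p}$. The sum in (14) equals $e\sqrt m/(1-t^2/m)$. As $m\ge n/2$, it can take any value of modulus at most $n^{1/2-1/p}\epsilon/\sqrt2$. This proves (i).

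In a centering step with $r>1$, the sum can take any value in $[-r/6,r/6]$. Choosing the endpoint with the sign of $-t$ (either one if $t=0$) proves (ii). In case (iii), both $|G|$ and $|H\delta|$ are at most $r/12$, so the required value is available. □

Formula (14) also locates the error in [5]. At $x=\mathbf 1$, $s=\mu\mathbf 1$, take $p=\infty$ and $e=\epsilon_a$. Then $\delta=\epsilon_a\sqrt m/3$ and $|u_1v_1|/\mu=\delta(1+\delta)$ for every $\mu$. For $\sqrt m>6/\nu$, this contradicts the bound $2\epsilon_a/\nu+O(\mu)$ of [5, Lemma 3.12]. The proof of that lemma treats an orthogonal projection as a contraction in the maximum norm.

**LEMMA 3.8.** *Consider a step between two points of $\mathcal N_\nu$, and an index $i$ with $\eta_i=0$.*

*(i) For an affine-scaling step, $w_i^+/w_i=1-\psi(\theta)\,q_i(1+q_i)$.*

*(ii) For a centering step, $\nu^2/3\le x_i^+/x_i\le1+1/\nu$ and*

$$\log\frac{w_i^+}{w_i}\le\frac\theta{\nu^2}-\frac{\theta^2q_i^2}2\le\frac1{2\nu^4q_i^2}.$$

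*If moreover $q_i\le-1$, then $s_i^+\ge s_i$.*

*Proof.* Part (i) is (7). For (ii), put $z=\theta q_i$. Then

$$x_i^+/x_i=1+z>0,\qquad s_i^+/s_i=1-z+\theta(1/w_i-1)>0 .$$

The second relation gives $z\le1/\nu$, as well as the last claim. Next,

$$\nu\le w_i^+=(1+z)\big((1-z-\theta)w_i+\theta\big)\le3(1+z)/\nu,$$

so $1+z\ge\nu^2/3$. Finally,

$$\frac{w_i^+}{w_i}\le(1+z)\Big(1-z+\frac\theta\nu\Big)\le1+\frac\theta\nu+\frac{\theta^2}{2\nu^2}-\frac{z^2}2\le1+\frac\theta{\nu^2}-\frac{z^2}2 .$$

Take logarithms and maximize over $\theta$. □

#### 3.4.2. Errors directed towards the center.

**LEMMA 3.9.** *There are errors for which $T(\beta^{\rm av})\ge c\,(\sqrt a+ar)$.*

*Proof.* Apply Lemma 3.7 with $\sigma=\nu^2/3$. Let $\xi=1/2$ if $1/2<\chi a<2$, and $\xi=\chi a$ otherwise. Thus $\chi a/4\le\xi\le\chi a$.

In a centering step use Lemma 3.7(ii) if $r>1$, and $\eta=0$ if $r=1$. In both cases $t\delta\le0$. In an affine-scaling step, let $j\in\{1,2\}$ be such that $x_j\ge1$, let $j'$ be the other index, and produce $q_j=-\xi$. Then $q_{j'}\ge\xi$.

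We first check that $x_1,x_2\ge\sigma$ is preserved. In each step, the one that decreases starts from a value at least $1$, so it suffices to show that it is multiplied by at least $\nu^2/3$. For a centering step this is Lemma 3.8(ii). For an affine-scaling step it is clear if $\xi\le1/2$. If $\xi\ge2$, positivity gives $\theta\xi<1$ and $\theta<1/2$, so (6) yields $\nu^2\le w_j^+/w_j\le3(1-\theta\xi)$.

Since $w_{j'}^+>0$, Lemma 3.8(i) gives $\psi(\theta_k)\le1/\xi$ for every $k$.

Now consider $\log(w_1w_2)$, which is bounded by $C$ in modulus on $\mathcal N_\nu$. A centering step raises it by at most $C/r^2$. This is trivial for $r=1$, and otherwise follows from Lemma 3.8(ii) and $|q_1|,|q_2|\ge\chi r$. An affine-scaling step lowers it by at least

$$\psi(\theta)(q_1+q_2+q_1^2+q_2^2)\ge2\xi^2\psi(\theta).$$

Hence $\limsup\Psi_K\le C\min\{1/a,\ 1/(ar)^2\}$, and Lemma 3.2 applies. □

If $a\ge1$, or if $r$ is bounded by a constant depending only on $\nu$, Lemma 3.9 already gives all the lower bounds of Section 2. For the rest of the paper we may therefore assume

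$$a\le1,\qquad r\ge r_0, \tag{15}$$

where $r_0$ is large and depends only on $\nu$.

#### 3.4.3. Errors that create a cycle.

The remaining constructions share their centering errors. Given $\Lambda\ge1$, put

$$\rho:=\frac\nu{2\Lambda},\qquad\sigma:=\frac{\nu^2\rho}3,\qquad\chi:=\frac{\nu\sigma^2}{144},\qquad\zeta:=\chi r,\qquad\kappa:=\frac1{\nu^2\zeta}.$$

We will only use $\Lambda\le\max\{2,r^{1/7}\}$. Since $\chi\asymp\Lambda^{-2}$, a large enough $r_0$ ensures $\zeta\ge4/\nu^2$, that is, $\kappa\le1/4$.

As long as $\sigma\le x_1\le5/4$, Lemma 3.7 lets us produce any $|q_1|\le\chi a$ in an affine-scaling step; note that $\chi a\le1/4$. In a centering step it lets us produce

$$q_1=-\zeta\ \text{ if }x_1>\rho,\qquad q_1=\zeta\ \text{ if }x_1\le\rho. \tag{16}$$

By Lemma 3.8(ii), a step of the first kind ends with $x_1\ge\sigma$, and a step of the second kind ends with $x_1\le\rho(1+1/\nu)\le3/(4\Lambda)$. Set $\ell:=\log\max\{x_1,\ 3/(4\Lambda)\}$. A centering step (16) thus preserves $\sigma\le x_1\le5/4$ and satisfies

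$$\ell^+\le\ell,\qquad\log(w_1^+/w_1)\le\min\{\theta/\nu^2,\ \kappa^2/2\}. \tag{17}$$

An affine-scaling step with $q_1=\xi>0$ and $\eta_1=0$ satisfies, by Lemma 3.8(i),

$$\ell^+\le\ell+\theta\xi,\qquad\log(w_1^+/w_1)\le-\xi\psi(\theta). \tag{18}$$

**LEMMA 3.10.** *Under (15), there are errors for which $T(\beta^{\rm as})\ge c\,r\sqrt a$.*

*Proof.* Take $\Lambda=1$ and $\xi=\chi a$, and use (16). In an affine-scaling step with $x_1<1$, produce $q_1=\xi$. If $x_1\ge1$, use instead

$$\eta=-\tfrac12\epsilon_a\,(x_1,x_2,0,\dots,0).$$

This error has $\|\eta\|_p\le\|\eta\|_1=\epsilon_a$. It gives $\delta=0$ by (14), and by (7) it lowers $\log w_1$ by at least $\theta\nu\epsilon_a/2$. The bounds $\sigma\le x_1\le5/4$ hold throughout the run.

Define $\hat\theta$ by $\psi(\hat\theta)=8\kappa^2/\xi$. Since $\psi(2\kappa)\le8\kappa^2$, we have $\hat\theta\ge2\kappa$. We claim that every iteration with $\theta_k\ge\hat\theta$ lowers the bounded quantity

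$$\Phi:=\log w_1+\kappa\ell$$

by at least a fixed positive amount.

Suppose first that $x_1<1$ after the centering step. We have $\kappa\theta_k\le\theta_k^2/2\le\psi(\theta_k)/2$. By (17) and (18), the iteration changes $\Phi$ by at most

$$\kappa^2/2-\xi\psi(\theta_k)/2\le-3\kappa^2 .$$

Suppose now that $x_1\ge1$ after the centering step. That step then had $q_1=-\zeta$, and it lowered $\ell$ by at least $\theta^c\zeta$. By (17) it changed $\Phi$ by at most $\theta^c/\nu^2-\kappa\theta^c\zeta=0$. The affine-scaling step that follows lowers $\Phi$ by at least $\hat\theta\nu\epsilon_a/2$. This proves the claim.

It follows that $\theta_k<\hat\theta$ infinitely often. Therefore

$$T(\beta^{\rm as})^2\ge1/\psi(\hat\theta)=\xi/(8\kappa^2)\ge c\,ar^2.\qquad\square$$

For the average rate, infinitely many short steps are not enough. We now make $x_1$ travel repeatedly over a wide range, slowly upwards and faster downwards.

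**LEMMA 3.11.** *Under (15), there are errors for which $T(\beta^{\rm av})\ge c\log(1+r\sqrt a)$.*

*Proof.* Put $z=r\sqrt a$, $\Lambda=\max\{2,z^{1/7}\}$ and $\xi=\chi a/\Lambda$. All centering steps use (16). The run alternates between two kinds of phases, beginning with a descent.

- In a *descent*, affine-scaling steps have $q_1=-\Lambda\xi$. The phase ends with the first step, of either type, after which $x_1\le\rho$.
- In an *ascent*, affine-scaling steps have $q_1=\xi$. The phase ends with the first step after which $x_1\ge1$.

Since $\Lambda\xi\le1/4$, we always have $\sigma\le x_1\le5/4$.

Consider a descent, complete or not. By Lemma 3.8(i), each affine-scaling step raises $w_1$ by at least $\nu\Lambda\xi\psi(\theta)/2$. A centering step has $q_1\le-1$, so it does not decrease $s_1$, and it lowers $w_1$ by at most $\nu^{-1}\log(x_1/x_1^+)$. As $x_1$ never increases during the phase, these losses total at most $\nu^{-1}\log(2/\sigma)\le C\Lambda$. Since $w_1\le1/\nu$, summation over the phase gives

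$$\xi\sum\psi(\theta_k)\le C. \tag{19}$$

Consider next an ascent, complete or not, containing $N$ centering steps. By (17), (18) and the bounds on $w_1$,

$$\xi\sum\psi(\theta_k)\le C+N\kappa^2/2. \tag{20}$$

If the ascent is complete, $\ell$ has increased by at least $\log\Lambda$. Then (17) and (18) also give

$$\xi\sum\theta_k\ge\log\Lambda. \tag{21}$$

Let $M$ be the number of ascents completed in the first $K$ iterations. These iterations meet at most $2M+2$ phases. By (21), the inequality $\theta^2\le\psi(\theta)$ and the Cauchy–Schwarz inequality, $M\le\xi K\sqrt{\Psi_K}/\log\Lambda$. Adding (19) and (20) over all phases and dividing by $\xi K$, we get

$$\Psi_K\le\frac{C\sqrt{\Psi_K}}{\log\Lambda}+\frac{\kappa^2}{2\xi}+\frac C{\xi K}.$$

Since $\kappa^2/\xi\le C\Lambda^7/z^2$, it follows that

$$\limsup_K\Psi_K\le\frac C{\log^2\Lambda}+\frac{C\Lambda^7}{z^2}.$$

The right side is at most $C/z^2$ if $z\le2^7$, and at most $C/\log^2z+C/z$ otherwise. In both cases it is at most $C/\log^2(1+z)$, and Lemma 3.2 applies. □

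#### 3.4.4. Proof of the lower bounds in Theorems 2.1, 2.2 and 2.3.

We may assume (15). Theorem 2.1(ii) follows by choosing the better of the constructions in Lemmas 3.9 and 3.10. Theorem 2.2(ii) follows in the same way from Lemmas 3.9 and 3.11.

With the errors of Lemmas 3.9 and 3.10, one of $w_1,w_2$ leaves $[\nu,1/\nu]$ along every affine-scaling direction before $\theta=1$. So LPC has $\theta^a<1$ and is admissible on these runs, which gives the lower bound in Theorem 2.3(i).

It remains to prove the lower bound in Theorem 2.3(ii), where $r=\sqrt n$ and $a\le1/r$. Take $\Lambda=1$ and use (16). In every affine-scaling step produce $q_1=\xi:=\nu^3\chi a/3$, which again forces $\theta^a<1$.

We check by induction that $x_1\le1$ after each iteration, so that these errors remain available. By (13), $\theta^c\zeta\ge\nu^3\chi r/(3n)\ge\xi$. An iteration whose centering step has $q_1=-\zeta$ therefore multiplies $x_1$ by at most $(1-\xi)(1+\xi)\le1$. Any other iteration ends with $x_1\le\frac34\cdot\frac54<1$.

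Summing (17) and (18) over the first $K$ iterations now gives $\xi K\Psi_K\le C+K\kappa^2/2$. By Lemma 3.2,

$$T(\beta^{\rm av})^2\ge2\xi/\kappa^2\ge c\,ar^2=c\,n^{3/2}\epsilon_a .$$

As $n\epsilon_a\le n^{3/4}\sqrt{\epsilon_a}$ for $\epsilon_a\le1/n$, this is the required bound. □
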